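# The vector partition problem by induction on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *partition problem*, $n$ vectors in $d$-space are to be distributed among $p$ parts so that a convex function of the part sums is as large as possible. For fixed $d$ and $p\ge2$, Onn and Schulman bounded its complexity by $O(n^{d(p-1)-1})$ arithmetic operations and oracle queries, using a zonotope and the general algorithm for hyperplane arrangements. We give a self-contained proof by induction on the dimension, whose step is one application of the Cauchy–Schwarz inequality. It yields this bound, in strongly polynomial time, for all fixed $(d,p)$ other than $(1,2)$ and $(2,2)$. For these two pairs it uses $O(n)$ and $O(n\log n)$ operations, which is optimal for algebraic computation trees, so the exceptions are necessary. We also reprove briefly that the signing zonotope of a set of nonzero vectors refines its partition polytope.

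*Mathematics Subject Classifications:* 52B, 52C, 68Q, 68U, 90C

*Keywords:* partition, convex maximization, polytope, zonotope, projection, vertex enumeration

## 1 Introduction

The *partition problem* asks for a division $\pi=(\pi_1,\dots,\pi_p)$ of a set $A$ of $n$ vectors in $\mathbb R^d$ into $p$ possibly empty parts which maximizes $c(A^\pi)$. Here $A^\pi$ is the $d\times p$ matrix whose columns are the sums of the parts, and $c$ is a convex function given by an evaluation oracle. The convex hull of the matrices $A^\pi$ is the *partition polytope* $\mathcal P^p_A$, and $\pi$ is *extremal* if $A^\pi$ is one of its vertices. By convexity it suffices to examine the extremal partitions. Throughout, $d\ge1$ and $p\ge2$ are fixed and $D:=d(p-1)$.

Hwang, Onn and Rothblum (1999) solved the problem with $O(n^{dp^2})$ operations. Onn and Schulman (2001) lowered the exponent to $D-1$. They introduced the *signing zonotope* $\mathcal Z^p_A$, defined in Section 2, and proved the following statement, whose full form is Theorem 2.2 below.

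**Theorem 1.1** *If $0\notin A$, then the normal cone of each vertex of $\mathcal Z^p_A$ lies in the normal cone of a vertex of $\mathcal P^p_A$.*

They then quoted a bound on the number of vertices of a zonotope and an algorithm for listing them. The shortest later treatment we know, by Onn and Rothblum (2004), uses a general lemma on edge directions and ends with the same two quotations. Most of the work is in the quoted algorithm, due to Edelsbrunner, O'Rourke and Seidel (1986). It constructs the faces of all dimensions of a hyperplane arrangement, with their incidences. Its analysis needs the zone theorem in arbitrary dimension, whose proof was corrected by Edelsbrunner, Seidel and Sharir (1993).

In this article we replace that route by one observation: a vertex remains a vertex when the polytope is projected along a suitable difference of two points of one of its summands. The projected problem has the same form in one dimension less (Lemma 2.3). This gives the count and the algorithm together, without Theorem 1.1 and without any assumption of general position. Put

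$$T(n):=\begin{cases} n & \text{if } (d,p)=(1,2),\\ n\log n & \text{if } (d,p)=(2,2),\\ n^{d(p-1)-1} & \text{otherwise.}\end{cases}$$

**Corollary 3.1:** A set of $n$ nonzero points has $O(n^{d(p-1)-1})$ extremal partitions.

**Corollary 3.2:** They can be enumerated in strongly polynomial time with $O(T(n))$ operations.

**Corollary 3.3:** The partition problem can be solved in strongly polynomial time with $O(T(n))$ operations and $O(n^{d(p-1)-1})$ queries.

To *enumerate* means to produce the partitions successively in one array, by changing its entries. Repetitions are allowed, as they are in the algorithm of Onn and Schulman. Their bound on operations is stated without the two exceptions, but Example 2.6 shows that it cannot hold there. Corollary 3.4 recovers their remaining result, on normal fans.

Several ingredients come from earlier work. Recursive projection, ending in a planar sweep, is a known method for the densest hemisphere and halfspace depth problems, where it takes $O(n^{k-1}\log n)$ operations in $\mathbb R^k$; see Johnson and Preparata (1978), Rousseeuw and Struyf (1998), and Dyckerhoff and Mozharovskyi (2016). Our contribution is the form of that recursion in Lemma 2.3, with its short proof and its direct application to partitions. Lemma 2.1 is the standard description of the vertices of a Minkowski sum (see Gritzmann and Sturmfels (1993)), and our proof of Theorem 2.2 uses it to condense the original one.

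All that remains of arrangement theory is the two-dimensional Proposition 2.4, which serves only to save a factor $\log n$. It is due to Chazelle, Guibas and Lee (1985) and Edelsbrunner, O'Rourke and Seidel (1986). We prove it too, treating ties in the manner of Emiris and Canny (1995). Thus none of the results listed above depends on a quoted theorem.

## 2 Extremal Partitions and Extremal Selections

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the standard inner product and norm, on vectors and on matrices. The matrix $a\otimes e_r$ has $a$ in column $r$ and zeros elsewhere.

**Selections.** A *system* $S$ is a finite list of nonempty finite sets $S_i\subset\mathbb R^k$. Its *differences* are the vectors $y-z$ with $y\ne z$ in the same $S_i$. A *selection* $x$ consists of one point $x_i$ from each $S_i$. A vector $C$ *picks* $x$ if

$$\langle C,x_i-y\rangle>0\qquad\text{for all } i \text{ and all } y\in S_i\setminus\{x_i\}.$$

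The vectors that pick $x$ form an open cone, and $x$ is *extremal* if this cone is nonempty.

**Lemma 2.1** *Let $P$ be the convex hull of the sums of all selections. Then $C$ picks $x$ if and only if $\sum_i x_i$ is the unique maximizer of $\langle C,\cdot\rangle$ over $P$.*

*Proof.* If $C$ picks $x$, the sum of any other selection has smaller value. If it does not, changing one suitable $x_i$ gives a different sum whose value is at least as large. □

So the cone of $x$ is the normal cone of $P$ at $\sum_i x_i$ when that point is a vertex, and is empty otherwise. A set $A$ of nonzero points gives two systems.

**Partition Polytope.** Take the set $\{a\otimes e_1,\dots,a\otimes e_p\}$ for each $a\in A$. A selection is a partition $\pi$, with $\pi(a)$ the index of the part containing $a$. Its sum is $A^\pi$ and $P=\mathcal P^p_A$. We denote its cone by $\mathcal C^\pi$.

**Signing Zonotope.** Take the set $\{\pm\, a\otimes(e_r-e_s)\}$ for each $a\in A$ and $r<s$. A selection is a *signing* $\sigma=(\sigma^a_{r,s})$ with entries $\pm1$, and we put $\sigma^a_{s,r}:=-\sigma^a_{r,s}$. Here $P$ is by definition $\mathcal Z^p_A$. We denote the cone of $\sigma$ by $\mathcal C_\sigma$.

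The next statement contains Theorem 1.1.

**Theorem 2.2** *Let $0\notin A$. For each extremal signing $\sigma$ there is a unique partition $\pi=\pi[\sigma]$ with $\sigma^a_{\pi(a),s}=1$ for all $a$ and all $s\neq\pi(a)$. For every partition $\pi$, the closure of $\mathcal C^\pi$ is the union of the closures of the cones $\mathcal C_\sigma$ with $\pi[\sigma]=\pi$, and these cones lie in $\mathcal C^\pi$. In particular, the extremal partitions are exactly the partitions $\pi[\sigma]$.*

*Proof.* Given $C$, call the $p$ numbers $\langle C,a\otimes e_r\rangle$ the *scores* of $a$. Then $C\in\mathcal C_\sigma$ says that the scores of each $a$ are distinct and $\sigma^a$ records their order, while $C\in\mathcal C^\pi$ says that $\pi(a)$ is the index of the strictly largest score. The order determines that index. This defines $\pi[\sigma]$, and shows that the union of the $\mathcal C_\sigma$ with $\pi[\sigma]=\pi$ consists of those $C\in\mathcal C^\pi$ for which no $a$ has tied scores. Ties occur only on finitely many hyperplanes, so this union is dense in the open set $\mathcal C^\pi$. □

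We turn to counting and enumeration, where signings play no role. For $u\ne0$, let $S^u$ be the system obtained by keeping only the last point of each $S_i$ on every line of direction $u$:

$$S_i^u:=\{\,y\in S_i:\ y+tu\notin S_i\text{ for all }t>0\,\}.$$

**Lemma 2.3** *Let $S$ have at least one difference. A selection $x$ is extremal if and only if, for some difference $u$, it is a selection of $S^u$ and is picked from $S^u$ by a vector orthogonal to $u$.*

*Proof.* Suppose $C$ picks $x$ from $S$. Among the differences $g=x_i-y$, let $u$ minimize the positive ratio $\langle C,g\rangle/|g|$. Scale $C$ so that this minimum is $|u|$. Then $C-u$ is orthogonal to $u$, and each such $g$ satisfies

$$\langle C-u,\,g\rangle\ \ge\ |u||g|-\langle u,g\rangle\ \ge\ 0 .$$

The last inequality is strict unless $g$ is a positive multiple of $u$, in which case $y\notin S_i^u$. Also $x_i\in S_i^u$, since $\langle C,u\rangle>0$. Hence $C-u$ picks $x$ from $S^u$.

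Conversely, if $C\perp u$ picks $x$ from $S^u$, then so does $C+\varepsilon u$ for small $\varepsilon>0$. This vector gives each deleted point a smaller value than the point kept on its line, so it picks $x$ from $S$. □

Choose $j$ with $u_j\neq0$, and let $\varphi_u(y)$ be $u_jy-y_ju$ with its zero $j$th coordinate omitted. The linear map $\varphi_u:\mathbb R^k\to\mathbb R^{k-1}$ has kernel $\mathbb Ru$. It is therefore injective on each $S_i^u$, and the functionals that factor through it are those vanishing on $u$. Identify the points of $S_i^u$ with their images, and write $\operatorname{Ext}$ for the set of extremal selections. The lemma then reads

$$\operatorname{Ext}(S)\ =\ \bigcup_{u\text{ a difference of }S}\operatorname{Ext}\big(\varphi_u(S^u)\big).\tag{1}$$

This recursion will end with sorting in a plane. The following classical fact lets many such sorts be done together in linear time each.

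**Proposition 2.4** *Given nonzero $g_1,\dots,g_N\in\mathbb R^3$, a total of $O(N^2)$ operations suffices to list, for every $j$, the rays spanned by the nonzero vectors $\pm g_j\times g_i$ in cyclic order in the plane $g_j^\perp$, with equal rays consecutive.*

*Proof.* We may assume $N\ge3$. Suppose first that every three of the vectors are independent. The planes $g_j^\perp$ cut the unit sphere in great circles, and we want the order of the crossings on each. Start with three circles and add the others one at a time. Keep the crossings on each circle in a doubly linked cyclic list, with the two copies of a crossing linked. The faces are convex spherical polygons, and the lists let us walk around a face at constant cost per corner.

To add a circle $\ell$ to $m$ old ones, scan one old circle $h$ for an edge crossed by $\ell$. Walk around an adjacent face to the other edge crossed by $\ell$, step into the next face, and continue until back at the start. This finds the new crossings in order along $\ell$, and their places in the old lists. It suffices to show that the faces met by $\ell$ have $O(m)$ corners in all.

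At most $8m$ corners lie on $h$. Project either open hemisphere bounded by $h$ centrally onto a plane, with $\ell$ horizontal. The other old circles become $m-1$ lines crossing $\ell$, so $\ell$ meets $m$ faces. Let $v$ be a corner, above $\ell$, of such a face $f$. Of the four angles at $v$, the upper one misses $\ell$ and so does not contain $f$. If $f$ is in the lower angle, then $v$ is its top point, which happens at most $m$ times. Otherwise exactly one edge of $f$ descends from $v$, along a line $\lambda$. Charge the corner to the side of $\lambda$ on which $f$ lies. Above $v$, that side of $\lambda$ borders the upper angle, and hence no face met by $\ell$. So each side of each line is charged at most once, and there are at most $3m$ corners above $\ell$. The same holds below $\ell$ and in the other hemisphere, giving at most $20m$ corners.

For arbitrary vectors, run the procedure on $g_i+\varepsilon(1,i,i^2)$ with $\varepsilon>0$ symbolic. Its only tests ask on which side of a circle a crossing lies, that is, for the sign of the determinant of three of the vectors. This is a cubic in $\varepsilon$ with a nonzero Vandermonde leading coefficient. For all small $\varepsilon$ its sign is that of its lowest nonzero coefficient, which is found in constant time. Finally discard the crossings with $g_j\times g_i=0$. As $\varepsilon\to0$ the others converge to the required rays, which are therefore listed in cyclic order. □

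**Theorem 2.5** *Fix $k\ge1$ and $p\ge2$. A system of $n\ge1$ sets of at most $p$ points in $\mathbb R^k$ has at most $2\,(p(p-1)n)^{k-1}$ extremal selections. They, and no other selections, can be enumerated in a sequence of length $O(n^{k-1})$, using $O(n)$ operations if $k=1$, $O(n\log n)$ if $k=2$, and $O(n^{k-1})$ if $k\ge3$. Changes to the array are counted as operations.*

*Proof.* A system without differences has just one selection, which we output directly. For $k=1$ it suffices to try $C=\pm1$. There are at most $p(p-1)n$ differences, so the count follows from (1) by induction.

Let $k=2$. Each difference is orthogonal to two opposite rays, which we label by the set it came from. Sort these $O(n)$ rays cyclically. All vectors in an open sector between consecutive distinct rays pick one and the same selection. Every extremal selection arises in this way, because its cone is open. Now sweep through the sectors in order. On crossing a ray, recompute $x_i$ only for the sets labelling it, using any vector in the new sector. Each label costs constant time, so the sweep takes $O(n)$ operations after sorting.

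Let $k=3$. Apply Proposition 2.4 once, to the list of all differences. For each difference $u$ this supplies the sorted rays needed to sweep the plane $u^\perp$ for the system $S^u$, none of whose differences is parallel to $u$. By Lemma 2.3 these $O(n)$ sweeps produce exactly the extremal selections, at total cost $O(n^2)$.

For $k\ge4$ use (1). There are $O(n)$ systems in $\mathbb R^{k-1}$, each formed in $O(n)$ operations and treated recursively in $O(n^{k-2})$. Points keep their original indices, so all calls write to the same array. □

We close the section by showing that the two exceptional values of $T(n)$ cannot be lowered. Nothing else depends on this.

**Example 2.6** Let $p=2$ and $c(X)=|X_1-X_2|^2$, where $X_1,X_2$ are the columns of $X$. The optimal value is $R^2$, where $R$ is the largest norm of a signed sum $\sum_i\pm a_i$. For $d=1$ an optimal partition separates the positive points from the negative ones, which takes $\Omega(n)$ operations.

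Let $d=2$ and let $a_1,\dots,a_n$ be unit vectors, $n\geq2$. The lines $a_i^\perp$ cut the unit circle into $2n$ arcs of lengths $\theta_j\in[0,\pi]$. On each arc, $\sum_i|\langle a_i,w\rangle|=\langle z,w\rangle$ for one signed sum $z$. Integration over the circle and concavity give

$$4n\ \le\ 2R\sum_j\sin(\theta_j/2)\ \le\ 4nR\sin\frac{\pi}{2n},$$

and the second inequality is strict unless the lines are equally spaced. If they are, the convex hull of the signed sums is a regular $2n$-gon of side $2$. Hence $R=1/\sin\frac{\pi}{2n}$ exactly when the lines are equally spaced.

A solution of the partition problem, with $O(n)$ further operations, thus recognizes the set $W\subset\mathbb R^{2n}$ of such tuples of unit vectors. (Its behavior on tuples with a repeated point is immaterial, as these are at positive distance from $W$.) The cyclic order of the lines distinguishes at least $(n-1)!$ components of $W$. Ben-Or (1983) proved that an algebraic computation tree recognizing a set with $M$ components in $\mathbb R^m$ has depth at least $\alpha\log M-\beta m$, for absolute constants $\alpha,\beta>0$. So $\Omega(n\log n)$ operations are necessary in that model.

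## 3 Consequences

We now apply Theorem 2.5 to partitions. *Strongly polynomial* means that the number of operations is polynomial in $n$ and that, on rational data, the running time is polynomial in the bit size of the input and of any oracle answers.

**Corollary 3.1** *For fixed $d$ and $p\ge2$, a set of $n$ nonzero points in $\mathbb R^d$ has $O(n^{d(p-1)-1})$ extremal $p$-partitions.*

*Proof.* Subtracting the last column of $C$ from every column shifts all scores of a point equally, so it does not affect which partition is picked. We may therefore take the last column of $C$ to be zero, and delete the last column of every $a\otimes e_r$. The extremal partitions become the extremal selections of $n$ sets of $p$ points in $\mathbb R^D$, and Theorem 2.5 applies. □

**Corollary 3.2** *For fixed $d$ and $p\ge2$, the extremal $p$-partitions $\pi$ of $n$ nonzero points in $\mathbb R^d$ can be enumerated, each with its matrix $A^\pi$, in strongly polynomial time with $O(T(n))$ operations.*

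*Proof.* Run the algorithm of Theorem 2.5 on the same system. Whenever an entry $\pi(a)$ changes, subtract $a$ from one column of $A^\pi$ and add it to another, at constant cost. This gives $O(T(n))$ except when $(d,p)=(1,3)$. In that case $D=2$ and all differences are multiples of three fixed vectors, so the rays are sorted in $O(n)$ operations using six buckets.

Every number computed, apart from counters, is either a subset sum of input entries or a polynomial of bounded size in boundedly many input entries and indices. For rational data written over a common denominator, all bit sizes are therefore polynomial. □

**Corollary 3.3** *For fixed $d$ and $p\ge2$, the partition problem for $n$ points in $\mathbb R^d$ and a convex function given by an evaluation oracle can be solved in strongly polynomial time with $O(T(n))$ operations and $O(n^{d(p-1)-1})$ queries.*

*Proof.* Set aside the zero vector, if present, since it can go in any part. Run the enumeration, query $c(A^\pi)$ at each of its $O(n^{D-1})$ terms, and remember the position of the best. Then run it again up to that position and output the array. This partition is optimal, because a convex function attains its maximum over a polytope at a vertex. □

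The last result rests on the familiar decomposition of the permutohedron into hypersimplices (see Postnikov (2009)), which we verify in the form needed.

**Corollary 3.4** *If $0\notin A$ and $p\geq 2$, then $\mathcal Z^p_A=2\mathcal P^p_A+Q$ for some polytope $Q$, and the normal fan of $\mathcal Z^p_A$ refines that of $\mathcal P^p_A$.*

*Proof.* Let $P_k:=\sum_{a\in A}\operatorname{conv}\{\sum_{r\in K}a\otimes e_r:\ K\subseteq\{1,\dots,p\},\ |K|=k\}$. Then $P_1=\mathcal P^p_A$ and $P_p$ is a point. If $t_1\ge\dots\ge t_p$ are the sorted scores of $a$ under $C$, then

$$\sum_{r<s}|t_r-t_s|\ =\ 2\sum_{k=1}^{p-1}(t_1+\dots+t_k)-(p-1)(t_1+\dots+t_p),$$

since $t_r$ has coefficient $p+1-2r$ on both sides. Summing over $a$ gives an equality of support functions, so

$$\mathcal Z^p_A=2P_1+\dots+2P_{p-1}-(p-1)P_p .$$

This is the first claim.

Now let $C$ and $C'$ be maximized on the same face of $\mathcal Z^p_A$. If $X\in\mathcal P^p_A$ and $Y\in Q$ maximize $C$, then $2X+Y$ lies on that face, so $X$ also maximizes $C'$. By symmetry, $C$ and $C'$ are maximized on the same face of $\mathcal P^p_A$. Each relatively open normal cone of $\mathcal P^p_A$ is thus a finite union of those of $\mathcal Z^p_A$, and the same holds for their closures. □
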